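\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\arcsec}{arcsec}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Dc}{\Delta_{\mathrm{cone}}}
\newcommand{\Db}{\Delta_{\mathrm{ball}}}
\allowdisplaybreaks

\title{Polyhedral Outer-Approximations of the Second-Order Cone\\ with Unit Coefficients or Small Subdeterminants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kocuk showed that the second-order cone in dimension $N$ has compact polyhedral outer-approximations of accuracy $\epsilon$ with integer coefficients of order $\epsilon^{-1}\log N$. We strengthen this result with two constructions. The first has all its coefficients in $\{0,\pm1\}$, has the optimal size $O(N\log\epsilon^{-1})$, and matches the smallest leading terms known for irrational data. The second has size $O(N\log(N/\epsilon))$ and all its subdeterminants are at most $2N^2/\epsilon$, compared with $\exp(\Omega(N\log^2\epsilon^{-1}))$ in the earlier construction. We prove that the order $1/\epsilon$ cannot be improved by a formulation of any size. For the Euclidean ball in $\R^n$ we also find the sharp constant: the smallest possible bound on the subdeterminants of the constraint matrix is $(1+O(1/n+\epsilon))\sqrt{n/(8\epsilon)}$. The same formula holds for the circuit imbalance, which proves a conjecture of Bondar and Vavasis and extends it to every dimension.
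\end{abstract}

\section{Introduction}

A theorem of Ben-Tal and Nemirovski \cite{BN} states that the second-order cone
\[
L^N:=\big\{x\in\R^N:\ \|(x_1,\dots,x_{N-1})\|_2\le x_N\big\}
\]
can be approximated from outside, with accuracy $\epsilon$, using $O(N\log\epsilon^{-1})$ linear inequalities and additional variables. They also proved that this many inequalities are necessary. Glineur \cite{Gl} reduced the construction to about $\frac12\log_2\epsilon^{-1}$ variables and $\log_2\epsilon^{-1}$ inequalities per dimension. To our knowledge, these are still the smallest leading terms. Such formulations are used in algorithms for mixed-integer conic programs; see \cite{VDHL}.

Both constructions have irrational coefficients. Kocuk \cite{Ko} used Pythagorean triples to obtain integer formulations, which have the size of the Ben-Tal--Nemirovski formulation for $L^3$ and size $O(N\log(\epsilon^{-1}\log N))$ in general. His closed-form version has coefficients of order $\epsilon^{-1}\log N$. One purpose of integrality is to apply results such as the proximity theorem of Cook et al.\ \cite{CGST}. These depend on the largest \emph{subdeterminant}, whose estimation is left for future work in \cite{Ko}. Recently, Bondar and Vavasis \cite{BV} studied a related parameter, the circuit imbalance. They showed that it is $\Omega(\epsilon^{-1/2})$ for the Ben-Tal--Nemirovski approximation of the disk, and conjectured that the same is true of every approximation.

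We ask how small the coefficients and the subdeterminants can be over all formulations. Write $(1+\epsilon)L^N$ for the cone $\{x:\|(x_1,\dots,x_{N-1})\|_2\le(1+\epsilon)x_N\}$, and $\cB_R(o)$ for the Euclidean ball with radius $R$ and center $o$. An \emph{$\epsilon$-approximation of $L^N$} is a system $Ax+By\le0$ whose projection onto $x$ lies between $L^N$ and $(1+\epsilon)L^N$. An \emph{$\epsilon$-approximation of $\cB_R(o)\subseteq\R^n$} is a system $Ax+By\le f$, with $f$ real, whose projection lies between $\cB_R(o)$ and $\cB_{(1+\epsilon)R}(o)$. Changing $R$ or $o$ only changes $f$. Equations are allowed in both cases.

For a matrix $E$, let $\Delta(E)$ be the largest absolute value of a subdeterminant, of any order. Let $\Dc(N,\epsilon)$ and $\Db(n,\epsilon)$ be the least values of $\Delta([A\ B])$ over all $\epsilon$-approximations of the cone and of the ball in which $[A\ B]$ is integral. No limit is placed on their size. Throughout, $N\ge3$ and $n\ge2$. Our results are as follows.
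\begin{itemize}
\item In Section~\ref{sec:first}, we give an $\epsilon$-approximation of $L^N$ with all coefficients in $\{0,\pm1\}$. It has $(N-2)\log_2\epsilon^{-1}+O(N)$ inequalities and $O(\sqrt{N\log\epsilon^{-1}})$ equations. The coefficient bound of \cite{Ko} therefore drops to $1$. As $\epsilon\to0$, we also need at most one half of its variables and two thirds of its constraints, to leading order.

\item In Section~\ref{sec:second}, we give an $\epsilon$-approximation of $L^N$ of size $O(N\log(N/\epsilon))$ whose subdeterminants are at most $2N^2/\epsilon$. This size has the optimal order whenever $\epsilon\le N^{-c}$ for a fixed $c>0$. For fixed $N$, the bound that \cite{Ko} gives for individual coefficients thus holds, up to a constant, for all subdeterminants.

\item In Section~\ref{sec:lower}, we prove lower bounds for formulations of any size. For $\epsilon\le1/4$, they give
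\[
\frac1{5\epsilon}\le\Dc(N,\epsilon)\le\frac{2N^2}{\epsilon}
\qquad\text{and}\qquad
\Db(n,\epsilon)=\Big(1+O\big(\tfrac1n+\epsilon\big)\Big)\sqrt{\frac n{8\epsilon}} .
\]
Both upper bounds come from the compact formulation of Section~\ref{sec:second}.
\end{itemize}
Section~\ref{sec:app} has two applications. We prove the conjecture of Bondar and Vavasis in a sharp form, and we describe the integer points in an intersection of balls with a subdeterminant bound that does not depend on the dimension.

Our constructions draw on several earlier ideas. Repeated folding, and the tower of variables with an accuracy that depends on the level, come from \cite{BN,Gl}. We fold a parabola in place of a circle. This is the sawtooth recursion of Yarotsky \cite{Ya}, which was turned into linear relaxations of the square function in \cite{BHH,BBBHH}; those relaxations have weights $4^{-j}$. The pattern of four inequalities per step in Section~\ref{sec:second} is a version, written with node potentials, of the counting gadget of Disser and Skutella \cite{DS}, which follows Zadeh \cite{Za}. Totally unimodular matrices with a few extra rows are studied by Aprile et al.\ \cite{AFJ}, and Lemma~\ref{lem:minors} is a bound of the kind used there.

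\section{First Outer-Approximation: Unit Coefficients at the Optimal Size}\label{sec:first}

We treat $L^3$ in Section~\ref{sec:L3} and $L^N$ in Section~\ref{sec:LN}, with coefficients bounded by $11$. Section~\ref{sec:unit} lowers this bound to $1$ without changing the leading terms of the size.

\subsection{A Closed-Form Outer-Approximation for $L^3$}\label{sec:L3}

Let $\nu\ge1$ be an integer. We use the additional variables $y,z_1,\dots,z_\nu$ and the abbreviations
\[
w:=x_3+y,\qquad z_0:=x_3-y,\qquad s_0:=x_2,\qquad s_j:=\tfrac12(4z_{j-1}-z_j-w)\quad(j=1,\dots,\nu).
\]
Let $P^\nu$ be the projection onto $(x_1,x_2,x_3)$ of the system
\begin{subequations}\label{eq:P}
\begin{align}
y&\ge|x_1|,\label{eq:Pa}\\
s_j+w&\ge2|s_{j-1}|\qquad j=1,\dots,\nu,\label{eq:Pb}\\
z_\nu+w&\ge2|s_\nu|,\qquad z_\nu\ge0.\label{eq:Pc}
\end{align}
\end{subequations}

\begin{proposition}\label{prop:L3}
We have $L^3\subseteq P^\nu\subseteq\sqrt{1+4^{-\nu}}\,L^3$. System \eqref{eq:P} can be written as $2\nu+5$ linear inequalities, each with at most five nonzero coefficients, which are integers of absolute value at most $11$.
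\end{proposition}

\begin{proof}
Clearly $0\in P^\nu$. Let $x\in L^3\setminus\{0\}$ and set $y=|x_1|$, so that $w>0$ and $s_0^2\le wz_0$. Choose $z_1,\dots,z_\nu$ in turn so that \eqref{eq:Pb} holds with equality. Then
\[
s_j^2-wz_j=(s_j+w)^2-4wz_{j-1}=4(s_{j-1}^2-wz_{j-1}).
\]
Hence $z_\nu\ge s_\nu^2/w\ge\max\{0,2|s_\nu|-w\}$, which is \eqref{eq:Pc}.

For the second inclusion, take a solution of \eqref{eq:P}. We show by downward induction on $j$ that
\begin{equation}\label{eq:tangent}
z_j\ge2\tau s_j-\tau^2w\qquad\text{for all }\tau\in 2^{j-\nu}\Z\cap[-1,1].
\end{equation}
For $j=\nu$ this is \eqref{eq:Pc}. Suppose that it holds for some $j\ge1$, and let $\tau\in2^{j-1-\nu}\Z\cap[-1,1]$. We apply \eqref{eq:tangent} with $\sigma=2|\tau|-1$ in place of $\tau$, and then \eqref{eq:Pb}:
\[
4z_{j-1}=z_j+2s_j+w\ge2(1+\sigma)(s_j+w)-(1+\sigma)^2w\ge8|\tau||s_{j-1}|-4\tau^2w.
\]
This completes the induction. For $j=0$, inequalities \eqref{eq:tangent} and \eqref{eq:Pa} give
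\[
x_3\ge\frac{1-\tau^2}{1+\tau^2}|x_1|+\frac{2\tau}{1+\tau^2}x_2=|x_1|\cos\alpha+x_2\sin\alpha,\qquad \alpha=2\arctan\tau .
\]
These angles $\alpha$ run from $-\pi/2$ to $\pi/2$ in steps of at most $2\arctan2^{-\nu}$. One of them is therefore within $\arctan2^{-\nu}$ of the direction of $(|x_1|,x_2)$, and so $x_3\ge\|(x_1,x_2)\|_2/\sqrt{1+4^{-\nu}}$.

After multiplication by $2$, the constraints \eqref{eq:Pb} read
\begin{align*}
5x_3-3y-z_1&\ge4|x_2| &&(j=1),\\
4z_1-z_2+x_3+y&\ge2|3x_3-5y-z_1| &&(j=2),\\
4z_{j-1}-z_j+x_3+y&\ge2|4z_{j-2}-z_{j-1}-x_3-y| &&(j\ge3).
\end{align*}
The largest coefficient here is $11$. The coefficients in \eqref{eq:Pa} and \eqref{eq:Pc} are integers of absolute value at most $6$.
\end{proof}

\subsection{Outer-Approximation of $L^N$}\label{sec:LN}

\begin{proposition}\label{prop:LN}
Let $\epsilon\in(0,1)$ and $\nu=\lceil\frac12\log_2\epsilon^{-1}\rceil$. There is an $\epsilon$-approximation of $L^N$ with at most $(\nu+3)(N-2)$ additional variables and at most $(2\nu+7)(N-2)$ inequalities, whose coefficients are integers of absolute value at most $11$.
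\end{proposition}

\begin{proof}
Start with the list $x_1,\dots,x_{N-1}$. At level $l=1,2,\dots$, split the current list into pairs, leaving at most one variable unpaired. Replace each pair $(t',t'')$ by a new variable $t$, and impose $(t',t'',t)\in P^{\nu+l-1}$. Stop when one variable remains, and identify it with $x_N$.

Every point of $L^N$ extends to a solution: take $t=\|(t',t'')\|_2$ for all new variables except the last. Conversely, in any solution $x_N\ge0$, and the norm of the list before level $l$ is at most $\sqrt{1+4^{-(\nu+l-1)}}$ times its norm afterwards. The product of these factors is at most
\[
\exp\Big(\tfrac12\sum_{l\ge1}4^{-(\nu+l-1)}\Big)\le e^{2\epsilon/3}\le1+\epsilon,
\]
where the last step uses convexity and $e^{2/3}<2$.

Let $m_l$ be the number of pairs at level $l$, so that $\sum_lm_l=N-2$. The list after level $l$ has length $n_l=\lceil(N-1)/2^l\rceil\le1+(N-2)/2^l$. Thus
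\[
\sum_{l\ge1}(l-1)m_l=\sum_{l\ge1}\sum_{l'>l}m_{l'}=\sum_{l\ge1}(n_l-1)\le N-2 .
\]
The average of $\nu+l-1$ over all pairs is therefore at most $\nu+1$. A copy of $P^k$ uses $2k+5$ inequalities and, counting $t$, at most $k+2$ new variables. The stated counts follow.
\end{proof}

For comparison, the smaller construction in \cite[Section 2.3]{Ko} has $(2\nu'+3)(N-2)$ additional variables and $(3\nu'+6)(N-2)$ constraints, for an integer $\nu'\ge\log_2\frac{\pi}{2\arcsec(1+\epsilon)}$. Since $\arcsec(1+\epsilon)\le\sqrt{2\epsilon}$, we have $\nu'\ge\nu\ge1$. Our counts are therefore no larger for any $N$ and $\epsilon$.

\subsection{Reducing the Coefficients to $0$ and $\pm1$}\label{sec:unit}

Replacing each variable by eleven copies, tied by equations, already gives a $\{0,\pm1\}$ system with $O(N\nu)$ nonzero entries. This multiplies the size by a constant. The next lemma avoids that loss by allowing denser rows.

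\begin{lemma}\label{lem:lines}
Consider a system of linear inequalities in $q$ variables, with integer coefficients of absolute value at most $C$. Suppose that the variables have $\chi$ colors and that no inequality contains two variables of the same color. Then the inequalities can be rewritten with coefficients in $\{0,\pm1\}$ after adding at most $2\chi C\max\{C,\lceil\sqrt q\rceil\}$ variables, each defined by one equation with coefficients in $\{0,\pm1\}$.
\end{lemma}

\begin{proof}
Let $m=\max\{C,\lceil\sqrt q\rceil\}$ and choose a prime $p$ with $m\le p\le2m$. For each color, place its variables at distinct points of a separate copy of the plane $\mathbb F_p^2$. For each of the $Cp$ lines $\ell$ of slope $1,\dots,C$ in that plane, add a variable $\sigma_\ell$ and the equation $\sigma_\ell=\sum_{v\in\ell}v$, where the sum is over the variables placed on $\ell$.

Let $\ell_t(v)$ be the line of slope $t$ through the variable $v$. For $1\le c\le C$,
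\[
cv=\sum_{t=1}^c\Big(\sigma_{\ell_t(v)}-\sum_{v'\in\ell_t(v),\ v'\ne v}v'\Big).
\]
These lines meet only in $v$, so no variable occurs twice on the right. Substitute this expression for every term $\pm cv$. Different terms of one inequality have different colors, so their substitutes share no variable.
\end{proof}

This gives our first main result.

\begin{proposition}\label{prop:unit}
Let $\epsilon\in(0,1)$ and $\nu=\lceil\frac12\log_2\epsilon^{-1}\rceil$. There is an $\epsilon$-approximation of $L^N$ with all coefficients in $\{0,\pm1\}$ that has at most $(2\nu+7)(N-2)$ inequalities, $O(\sqrt{N\nu})$ equations, and at most $(\nu+3)(N-2)+O(\sqrt{N\nu})$ additional variables. The implied constants are absolute.
\end{proposition}

\begin{proof}
The variables that appear in the lists of Proposition~\ref{prop:LN} form a binary tree with root $x_N$. Color them by the parity of their depth. Give a third color to all variables $y$, and three further colors to the variables $z_j$ according to $j$ modulo $3$. An inequality contains at most one $y$, at most three variables $z_j$, which have consecutive indices, and at most two tree variables, which are then a parent and a child. Lemma~\ref{lem:lines} therefore applies with $\chi=6$, $C=11$ and $q=O(N\nu)$.
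\end{proof}

\section{Second Outer-Approximation: A Closed-Form Construction with Small Subdeterminants}\label{sec:second}

In a tower of variables, subdeterminants from different cones multiply. For example, the closed-form construction of \cite[Section 3]{Ko} has equations $c_j\xi^j=b_j\xi^{j-1}+a_j\eta^{j-1}$, $j=1,\dots,\nu$, with $c_j\ge2^{2j-3}$ and $\nu=\Omega(\log\epsilon^{-1})$. These rows and the columns $\xi^j$ form a triangular matrix. Over all $N-2$ cones, its determinant is at least $2^{(N-2)(\nu^2-2\nu)}$, which is $\exp(\Omega(N\log^2\epsilon^{-1}))$ for small $\epsilon$.

To avoid such products, we give each coordinate a totally unimodular block and join the blocks by a single row. Section~\ref{sec:prelim} has two lemmas, Section~\ref{sec:ball} treats the ball, and Section~\ref{sec:cone} treats the cone.

\subsection{Preliminary Results}\label{sec:prelim}

For an integer $M\ge1$, define
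\begin{equation}\label{eq:phi}
\phi_M(s):=\max_{p\in\Z,\ |p|\le M}(ps-p^2)=\frac14\Big(s^2-\min_{p\in\Z,\ |p|\le M}(s-2p)^2\Big).
\end{equation}
This function is even, and it is nondecreasing on $\R_+$. From \eqref{eq:phi} we read off that
\begin{equation}\label{eq:phibounds}
0\le\phi_M(s)\le\frac{s^2}4,\qquad
\phi_M(s)\ge\frac{s^2-1}4\ \text{ if }|s|\le2M,\qquad
\phi_M(s)>M^2\ \text{ if }|s|>2M .
\end{equation}

\begin{lemma}\label{lem:fold}
If $a$ is an integer with $1\le a\le M/2$, then
\[
\phi_M(s)=\min\big\{ad+a^2+\phi_{M-a}(d):\ d\ge|s|-2a\big\}.
\]
\end{lemma}

\begin{proof}
Put $r=d+2a$, so that the constraint is $r\ge|s|$. For $p=a+q$ we have $ad+a^2+qd-q^2=pr-p^2$. As $q$ runs over the integers with $|q|\le M-a$, the integer $p$ runs over $[2a-M,M]$, which contains $[0,M]$. Since $r\ge0$, negative values of $p$ do not affect the maximum. The objective therefore equals $\phi_M(r)$, which is smallest at $r=|s|$.
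\end{proof}

Call a matrix a \emph{difference matrix} if each row has at most one entry $1$, at most one entry $-1$, and no other nonzero entry. Such matrices are totally unimodular.

\begin{lemma}\label{lem:minors}
Let $T$ be a difference matrix whose columns are partitioned into groups, with each row supported in one group. Let $E$ consist of $T$ and $I\ge1$ further rows $c_1,\dots,c_I$. Let $R_1,\dots,R_I\ge1$ satisfy $|\sum_{v\in S}c_{l,v}|\le R_l$ for every $l$ and every subset $S$ of a single group. Then $\Delta(E)\le I^{I/2}R_1\cdots R_I$.
\end{lemma}

\begin{proof}
Let $G$ be a nonsingular square submatrix of $E$, made of a submatrix $T'$ of $T$ and parts of $r$ of the further rows. We may assume that $r\ge1$. The kernel of $T'$ has dimension $r$. Each equation of $T'g=0$ either sets one coordinate to zero or equates two coordinates of the same group. The kernel is therefore spanned by the indicator vectors of $r$ disjoint sets $S_1,\dots,S_r$, each inside one group.

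For each $t$, add to one column of $S_t$ all the other columns of $S_t$. The $r$ modified columns now vanish in the rows of $T'$. Hence $\det G=\pm\det T''\det H$, where $T''$ is a square, possibly empty, submatrix of $T$, and $H$ is the $r\times r$ matrix with entries $\sum_{v\in S_t}c_{l,v}$. We have $|\det T''|\le1$, and Hadamard's inequality bounds $|\det H|$ as claimed.
\end{proof}

\subsection{Outer-Approximation of the Ball}\label{sec:ball}

Fix an integer $M\ge1$. Let $\mu=\lceil\log_2M\rceil$ and $M_j=\lceil M/2^j\rceil$, so that $M_0=M$ and $M_\mu=1$. Define
\[
a_j:=M_{j-1}-M_j=\lfloor M_{j-1}/2\rfloor,\quad b_j:=2a_j\quad(j=1,\dots,\mu),\qquad a_{\mu+1}:=b_{\mu+1}:=1,
\]
and $\gamma:=M^2-n\sum_{j=1}^\mu a_j^2$. Then
\begin{equation}\label{eq:sums}
\sum_{j=1}^{\mu+1}a_j=M,\qquad\sum_{j=1}^{\mu+1}b_j=2M-1,\qquad|\gamma|\le(n-1)M^2 .
\end{equation}
We use additional variables $u_{i,j}$ and $v_{i,j}$ for $i=1,\dots,n$ and $j=1,\dots,\mu+1$, and we write $u_{i,0}:=x_i$ and $v_{i,0}:=0$. For a parameter $w$, consider the system
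\begin{subequations}\label{eq:Q}
\begin{align}
u_{i,j-1}-u_{i,j}\le b_jw,\qquad v_{i,j-1}-u_{i,j}&\le b_jw&&\text{for all }i,j,\label{eq:Qa}\\
v_{i,j}-u_{i,j-1}\le0,\qquad v_{i,j}-v_{i,j-1}&\le0&&\text{for all }i,j,\label{eq:Qb}\\
v_{i,\mu+1}-u_{i,\mu+1}&\le0&&\text{for all }i,\label{eq:Qc}\\
\sum_{i=1}^n\sum_{j=1}^{\mu+1}a_j(u_{i,j}-v_{i,j})&\le\gamma w.\label{eq:Qd}
\end{align}
\end{subequations}
It has $n(4\mu+5)+1$ inequalities and $2n(\mu+1)$ additional variables. Let $E_M$ be its coefficient matrix in the variables $(x,u,v)$.

\begin{proposition}\label{prop:ball}
For $w>0$, the projection of \eqref{eq:Q} onto $x$ is $wK_M$, where
\[
K_M:=\Big\{x\in\R^n:\ \sum_{i=1}^n\phi_M(x_i)\le M^2\Big\}.
\]
Moreover, $\cB_{2M}(0)\subseteq K_M\subseteq\cB_{\sqrt{4M^2+n}}(0)$ and $\Delta(E_M)\le M$.
\end{proposition}

\begin{proof}
By scaling we may take $w=1$. Put $d_{i,j}=u_{i,j}-v_{i,j}$, so that $d_{i,0}=x_i$. Constraints \eqref{eq:Qa} and \eqref{eq:Qb} say that
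\[
u_{i,j}\ge\max\{u_{i,j-1},v_{i,j-1}\}-b_j,\qquad v_{i,j}\le\min\{u_{i,j-1},v_{i,j-1}\}.
\]
Together with \eqref{eq:Qc}, they imply
\begin{equation}\label{eq:d}
d_{i,j}\ge|d_{i,j-1}|-b_j\quad(j=1,\dots,\mu+1),\qquad d_{i,\mu+1}\ge0 .
\end{equation}
Conversely, every solution of \eqref{eq:d} arises in this way: take $v_{i,j}=\min\{u_{i,j-1},v_{i,j-1}\}$ and $u_{i,j}=v_{i,j}+d_{i,j}$. Constraint \eqref{eq:Qd} becomes
\[
\sum_{i=1}^n\Big(\sum_{j=1}^\mu(a_jd_{i,j}+a_j^2)+d_{i,\mu+1}\Big)\le M^2 .
\]
We minimize the $i$th summand subject to \eqref{eq:d}, starting from the last variable. The least value of $d_{i,\mu+1}$ is $\max\{0,|d_{i,\mu}|-1\}=\phi_1(d_{i,\mu})$. Lemma~\ref{lem:fold}, applied to $(M_{j-1},a_j)$ for $j=\mu,\dots,1$, then shows that the minimum is $\phi_M(x_i)$. So the projection is $K_M$.

The inclusion $\cB_{2M}(0)\subseteq K_M$ follows from $\phi_M(s)\le s^2/4$. If $x\in K_M$, then \eqref{eq:phibounds} gives first $|x_i|\le2M$ for all $i$, and then $\|x\|_2^2\le4M^2+n$.

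Finally, the rows \eqref{eq:Qa}--\eqref{eq:Qc} form a difference matrix. Group its columns by the index $i$. Within one group, the positive entries of row \eqref{eq:Qd} add up to $M$ and the negative entries add up to $-M$. Lemma~\ref{lem:minors} with $I=1$ gives $\Delta(E_M)\le M$.
\end{proof}

From now on, let $\epsilon\in(0,\frac14]$ and
\begin{equation}\label{eq:M}
\theta:=\arcsec(1+\epsilon)\in\big(0,\tfrac\pi4\big),\qquad M(n,\epsilon):=\Big\lceil\frac{\sqrt n}2\cot\theta\Big\rceil\le\sqrt{\frac n{8\epsilon}}+1 .
\end{equation}
The inequality holds because $\tan^2\theta=2\epsilon+\epsilon^2$. For $M=M(n,\epsilon)$ we have $\sqrt{1+n/(4M^2)}\le\sec\theta$. System \eqref{eq:Q} is then an $\epsilon$-approximation of a ball, and its size is $O(n\log(n/\epsilon))$.

Only one row of $E_M$ has entries outside $\{0,\pm1\}$. If one needs a bound only on the subdeterminants of maximal order, then a unimodular change of the additional variables removes this exception. For each $i$ and $j\ge1$, replace the columns of $u_{i,j}$ and $v_{i,j}$ by the sums of the original columns over the sets
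\[
\{u_{i,j},v_{i,j}\}\qquad\text{and}\qquad\{u_{i,j},v_{i,j+1},\dots,v_{i,\mu+1}\}.
\]
By downward induction on $j$, the indicator vectors of these sets generate all unit vectors of the $(u,v)$-space over $\Z$, so the change is unimodular. The difference rows keep entries in $\{0,\pm1\}$. The entries of row \eqref{eq:Qd} become $0$, $a_j-M_j\in\{0,-1\}$ for $j\le\mu$, and $a_{\mu+1}=1$.

\subsection{Outer-Approximation of $L^N$ and Its Largest Subdeterminant}\label{sec:cone}

Our second main result follows by treating $w$ as a variable.

\begin{proposition}\label{prop:cone}
Let $\epsilon\in(0,\frac14]$, $n=N-1$ and $M=M(n,\epsilon)$. System \eqref{eq:Q}, together with $w\ge0$ and $2Mw\le x_N$, is an $\epsilon$-approximation of $L^N$ with $O(N\log(N/\epsilon))$ variables and inequalities. Its matrix $E$ is integral and satisfies
\[
\Delta(E)\le5NM^2\le\frac{2N^2}\epsilon .
\]
\end{proposition}

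\begin{proof}
The origin is feasible. By Proposition~\ref{prop:ball}, any other point of $L^N$ extends to a solution with $w=x_N/(2M)$. Conversely, a solution with $w>0$ has
\[
\|(x_1,\dots,x_n)\|_2\le w\sqrt{4M^2+n}\le(1+\epsilon)x_N .
\]
If $w=0$, then \eqref{eq:Qa} and \eqref{eq:Qb} give $u_{i,j}-v_{i,j}\ge|x_i|$. In that case \eqref{eq:Qd} forces $x_1=\dots=x_n=0$, while $x_N\ge0$.

The column of $x_N$ has a single nonzero entry, equal to $-1$. It therefore suffices to consider square submatrices that avoid this column. Apart from the column of $w$, what remains is $E_M$ with two zero rows. A submatrix that also avoids $w$ thus has determinant at most $M$ in absolute value.

Otherwise, expand along the column of $w$. The entry $-\gamma$, if present, has a cofactor in $\{0,\pm1\}$, since that cofactor comes from a difference matrix. By \eqref{eq:sums}, the absolute values of the other entries add up to at most $2n(2M-1)+1+2M\le(4n+2)M$. Their cofactors have absolute value at most $M$. Hence
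\[
\Delta(E)\le(n-1)M^2+(4n+2)M^2\le5NM^2 .
\]
Finally, \eqref{eq:M} gives $M^2\le\frac n{4\epsilon}+2\le\frac{N+1}{4\epsilon}\le\frac N{3\epsilon}$.
\end{proof}

\section{The Best Accuracy Given an Upper Bound on Subdeterminants}\label{sec:lower}

Within his scheme for $L^3$, Kocuk \cite[Section 4]{Ko} showed that coefficients bounded by $C$ allow an accuracy of order $1/C$ and no better. By Proposition~\ref{prop:unit}, general formulations have no such limit. We now show that a bound on the subdeterminants does limit the accuracy of every formulation.

\subsection{Preliminary Results}

The first lemma is a standard consequence of Farkas' lemma.

\begin{lemma}\label{lem:elim}
The set $\{x:\exists y:\ Ax+By\le f\}$ is defined by finitely many inequalities $h^Tx\le\beta$ in which, up to sign, each $h_i$ is a subdeterminant of $[A\ B]$ and $\beta$ is a subdeterminant of $[B\ f]$.
\end{lemma}

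\begin{proof}
The set is defined by the inequalities $\lambda^TAx\le\lambda^Tf$, where $\lambda$ runs over the extreme rays of $\{\lambda\ge0:\lambda^TB=0\}$. If $S$ is the support of such a ray, then the rows of $B$ in $S$ have rank $|S|-1$. Let $B'$ consist of $|S|-1$ independent columns of these rows. The linear forms $v\mapsto\lambda_S^Tv$ and $v\mapsto\det[B'\ v]$ on $\R^S$ are nonzero and have the same kernel. After a positive scaling of $\lambda$, they agree up to sign. Now take for $v$ the columns of $A$ and the vector $f$, restricted to $S$.
\end{proof}

The next lemma shows that a good approximation of the ball needs a very unbalanced normal vector.

\begin{lemma}\label{lem:normals}
Let $\kappa>0$ and $0<\theta<\pi/4$. Let $K\subseteq\R^n$ satisfy $\cB_R(o)\subseteq K\subseteq\cB_{R\sec\theta}(o)$. Suppose that $K$ is defined by inequalities $h^Tx\le\beta$, each of which satisfies
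\begin{equation}\label{eq:balanced}
|h_1|\le\kappa|h_j|\qquad\text{for all }j\ge2\text{ with }h_j\ne0 .
\end{equation}
Then $\kappa\ge\sqrt{n-1}\,\cot2\theta$.
\end{lemma}

\begin{proof}
We may assume that $o=0$, $R=1$ and $\|h\|_2=1$ in every inequality, so that $\beta\ge1$. Define $\omega\in(0,\pi/4)$ by $\tan2\omega=\sqrt{n-1}/\kappa$, and consider the unit vector
\[
e:=\Big(\cos\omega,\ \frac{\sin\omega}{\sqrt{n-1}},\ \dots,\ \frac{\sin\omega}{\sqrt{n-1}}\Big).
\]
We claim that $h^Te\le\cos\omega$ for every normal $h$. Write $h_1=\cos\alpha$ with $\alpha\in[0,\pi]$. If $\alpha\ge2\omega$, the Cauchy--Schwarz inequality gives $h^Te\le\cos(\alpha-\omega)\le\cos\omega$.

If $\alpha<2\omega$, then $\cos\alpha>\cos2\omega>0$, and \eqref{eq:balanced} gives $|h_j|\le\kappa h_j^2/\cos\alpha$ for all $j\ge2$. Also,
\[
\frac{\kappa\sin\omega}{\sqrt{n-1}}=\frac{\sin\omega}{\tan2\omega}=\cos\omega\,\frac{\cos2\omega}{1+\cos2\omega}\le\cos\omega\,\frac{\cos\alpha}{1+\cos\alpha}.
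\]
It follows that
\[
h^Te\le\cos\omega\cos\alpha+\frac{\kappa\sin\omega}{\sqrt{n-1}}\cdot\frac{\sin^2\alpha}{\cos\alpha}
\le\cos\omega\Big(\cos\alpha+\frac{\sin^2\alpha}{1+\cos\alpha}\Big)=\cos\omega .
\]
This proves the claim. Hence $e\sec\omega\in K$, so $\omega\le\theta$ and $\kappa=\sqrt{n-1}\cot2\omega\ge\sqrt{n-1}\cot2\theta$.
\end{proof}

\subsection{Lower Bounds for the Ball and the Cone}

\begin{proposition}\label{prop:sharpball}
Let $\epsilon\in(0,\frac14]$ and $\theta=\arcsec(1+\epsilon)$. Then
\begin{equation}\label{eq:sharp}
\sqrt{n-1}\,\cot2\theta\ \le\ \Db(n,\epsilon)\ \le\ \Big\lceil\frac{\sqrt n}2\cot\theta\Big\rceil .
\end{equation}
Both bounds are $\Theta(\sqrt{n/\epsilon})$ uniformly in $n$ and $\epsilon$, and both equal $(1+O(1/n+\epsilon))\sqrt{n/(8\epsilon)}$.
\end{proposition}

\begin{proof}
The upper bound is Proposition~\ref{prop:ball} with $M=M(n,\epsilon)$. For the lower bound, take an $\epsilon$-approximation with an integral matrix $E$. By Lemma~\ref{lem:elim}, its projection is defined by inequalities whose normals have integer entries of absolute value at most $\Delta(E)$. So Lemma~\ref{lem:normals} applies with $\kappa=\Delta(E)$.

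The last assertion follows from $\cot2\theta=\frac12(1-\tan^2\theta)\cot\theta$ and $\tan^2\theta=2\epsilon+\epsilon^2\le\frac9{16}$. The rounding contributes a relative error of $O(\sqrt{\epsilon/n})=O(1/n+\epsilon)$.
\end{proof}

For the cone, the column of $x_N$ must be integral too. This changes the exponent of $\epsilon$.

\begin{proposition}\label{prop:sharpcone}
Let $\epsilon\in(0,\frac14]$ and $\theta=\arcsec(1+\epsilon)$. Then
\[
\max\Big\{\frac1{5\epsilon},\ \sqrt{N-2}\,\cot2\theta\Big\}\le\Dc(N,\epsilon)\le\frac{2N^2}\epsilon .
\]
In particular, $\Dc(N,\epsilon)=\Theta(1/\epsilon)$ for each fixed $N$.
\end{proposition}

\begin{proof}
The upper bound is Proposition~\ref{prop:cone}. Take any $\epsilon$-approximation of $L^N$ with an integral matrix $E$. Fixing $x_N=1$ and using Proposition~\ref{prop:sharpball} gives the second lower bound.

For the first, also fix $x_i=0$ for $3\le i\le N-1$. The projection is now a polygon $K$ between $\cB_1(0)$ and $\cB_{\sec\theta}(0)$. By Lemma~\ref{lem:elim}, each edge of $K$ is defined by an integer inequality $h^Tx\le\beta$ with $\beta\le\Delta(E)$. The two inclusions give $\|h\|_2\le\beta\le\|h\|_2\sec\theta$.

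Some edge has a normal with polar angle in $(0,2\theta]$. Otherwise, for some $\omega$ slightly larger than $\theta$, no normal would have its angle in $(0,2\omega)$. The point $(1,\tan\omega)$ would then lie in $K$, although its norm is $\sec\omega>\sec\theta$.

For this edge, $h_1<\|h\|_2\le\beta$, so integrality gives $h_1\le\beta-1$. On the other hand, $h_1\ge\|h\|_2\cos2\theta\ge\beta\cos\theta\cos2\theta$. Therefore
\[
\frac1\beta\le1-\cos\theta\cos2\theta\le(1-\cos\theta)+(1-\cos2\theta)\le5(1-\cos\theta)\le5\epsilon .\qedhere
\]
\end{proof}

\section{Applications}\label{sec:app}

The first application concerns formulations with arbitrary real data. The second concerns the sets studied in \cite[Section 5]{Ko}.

\subsection{The Circuit Imbalance of Approximations of the Ball}

An \emph{elementary vector} of a subspace $W\subseteq\R^m$ is a nonzero vector of $W$ with minimal support. The \emph{circuit imbalance} $\kappa(W)$ is the largest ratio $|g_i/g_j|$ of two nonzero entries of an elementary vector. Its optimally scaled version is $\kappa^*(W)=\inf_D\kappa(DW)$, where $D$ runs over the positive diagonal matrices. This parameter enters the analysis of the interior point method of \cite{DHNV}. We use three standard facts, all of which can be found in \cite{ENV}.
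\begin{enumerate}
\item[(i)] We have $\kappa(W)=\kappa(W^\perp)$ for every nonzero proper subspace $W$.
\item[(ii)] Every $g\in W$ is a sum of elementary vectors of $W$ whose nonzero entries have the same signs as the corresponding entries of $g$.
\item[(iii)] We have $\kappa(\ker F)\le\Delta(F)$ for every nonzero integral matrix $F$.
\end{enumerate}

\begin{proposition}\label{prop:kappa}
Let $\epsilon\in(0,\frac14]$ and $\theta=\arcsec(1+\epsilon)$. Let
\[
Q=\{z\in\R^m:\ Fz=f,\ z_j\ge0\text{ for }j\in J\}
\]
have real data, and suppose that its projection onto the first $n$ coordinates lies between $\cB_R(o)$ and $\cB_{(1+\epsilon)R}(o)$. Then
\[
\kappa^*(\ker F)\ge\sqrt{n-1}\,\cot2\theta .
\]
Conversely, there is such a $Q$ with $m=O(n\log(n/\epsilon))$ and $\kappa(\ker F)\le\lceil\frac{\sqrt n}2\cot\theta\rceil$.
\end{proposition}

\begin{proof}
Let $W=\ker F$ and $z^0\in Q$. By Farkas' lemma, the projection is defined by the sign constraints on the first $n$ coordinates and by the inequalities $\sum_{j\le n}g_jx_j\le g^Tz^0$. Here $g$ runs over the vectors of $W^\perp$ such that, for $j>n$, we have $g_j\ge0$ if $j\in J$ and $g_j=0$ otherwise. By (ii), it suffices to use elementary vectors of $W^\perp$.

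Fix a positive diagonal matrix $D$, and renumber the first $n$ coordinates so that $D_{11}\le D_{jj}$ for $j\le n$. If $g$ is elementary in $W^\perp$, then $D^{-1}g$ is elementary in $(DW)^\perp$. By (i), for $j\le n$ with $g_j\neq0$,
\[
|g_1|\le\kappa(DW)\frac{D_{11}}{D_{jj}}|g_j|\le\kappa(DW)|g_j| .
\]
The sign constraints satisfy \eqref{eq:balanced} trivially. Lemma~\ref{lem:normals} now gives $\kappa(DW)\ge\sqrt{n-1}\cot2\theta$, and $D$ was arbitrary.

For the converse, add slack variables to \eqref{eq:Q} with $M=M(n,\epsilon)$. Appending an identity matrix to $E_M$ keeps all subdeterminants at most $M$ in absolute value, so (iii) applies.
\end{proof}

The case $n=2$ gives $\kappa^*=\Omega(\epsilon^{-1/2})$, which is Conjecture~1 of Bondar and Vavasis \cite{BV}. They state it with all variables nonnegative, so either the disk must be translated or its coordinates must be split as $x^+-x^-$. The first reading is covered directly. For the second, delete the columns of $x^-$ and let $x^+$ be free. This preserves the projection and does not increase $\kappa^*$.

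\subsection{Integer Points in an Intersection of Balls}

Let $\mathcal S=\bigcap_{l=1}^I\cB_{R_l}(o_l)\subseteq\R^n$, with integer centers and positive integer radii. Kocuk \cite[Section 5]{Ko} constructs a rational polytope that contains $\mathcal S$ and has the same integer points. We give such a polytope with an explicit subdeterminant bound that is independent of $n$.

\begin{proposition}
There is a polytope $\mathcal T\supseteq\mathcal S$ with $\mathcal T\cap\Z^n=\mathcal S\cap\Z^n$ that is the projection of a system of $O(n\sum_l\log(2R_l))$ inequalities. The system has a half-integral right-hand side and an integral matrix $E$ with $\Delta(E)\le I^{I/2}R_1\cdots R_I$.
\end{proposition}

\begin{proof}
For each $l$, impose \eqref{eq:Q} on $x-o_l$ with $M=R_l$, $w=\frac12$ and a separate set of additional variables. By Proposition~\ref{prop:ball}, this describes the bounded set
\[
\Big\{x:\ \sum_{i=1}^n\phi_{R_l}\big(2(x_i-o_{l,i})\big)\le R_l^2\Big\}\supseteq\cB_{R_l}(o_l).
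\]
For an integer $s$, formula \eqref{eq:phi} gives $\phi_{R_l}(2s)=s^2$ if $|s|\le R_l$, and $\phi_{R_l}(2s)>R_l^2$ otherwise. So this set has the same integer points as the ball. The combined matrix is a difference matrix with $I$ further rows. Group its columns by the coordinate index $i$ and apply Lemma~\ref{lem:minors}.
\end{proof}

This is a statement about the formulation. We do not claim that the resulting integrality gap estimate improves on the one given by the diameter of $\mathcal S$.

\subsection{Discussion and Future Work}

Three questions remain open. First, we have determined the dependence of $\Dc(N,\epsilon)$ on $\epsilon$ and shown that its dependence on $N$ is polynomial, but we have not found the exponent of $N$. Second, the two constructions have different strengths. We do not know whether one formulation can have unit coefficients, size $O(N\log\epsilon^{-1})$ for all $N$ and $\epsilon$, and all subdeterminants polynomial in $N/\epsilon$. Third, the size in Proposition~\ref{prop:unit} has the optimal order, but we do not prove that its leading constant is optimal. For regular polygons, the corresponding gap between upper and lower bounds is discussed in \cite{GGS}.

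\end{document}
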